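# The Exact Communication Cost of Tracking Rare Transition Markov Chains over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents tracks a hidden Markov chain that jumps with probability of order $\varepsilon$ per step. Adaptive social learning does so with an error probability of order $\varepsilon\log(1/\varepsilon)$, but it uses every link at every step. This work determines how much communication the task requires. Each link $e$ may be used with long-run frequency $\varepsilon^{\beta_e}$, and the strategy is otherwise arbitrary. We find the smallest achievable error probability, including its leading constant, for every strongly connected directed graph and all exponents $\beta_e\in[0,1]$. The observations may be arbitrarily dependent across agents. The constant is governed by a new single-letter divergence. For $K$ independent and identical agents, $\varepsilon^{1/K}$ is the critical frequency for matching the centralized Bayesian filter. With dependent observations, a link that stays silent after a jump can reduce the error by an arbitrarily large factor.**

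***Index Terms*—Social learning, hidden Markov model, communication constraints, event-triggered inference, large deviations.**

## I. Introduction and Background

In social learning, $K$ agents combine private observations with messages from their neighbors to identify a hypothesis in a finite set $\Theta$. Khammassi, Bordignon, Matta, and Sayed [1] studied this problem when the true hypothesis is a Markov chain $\boldsymbol\theta_i^\star$ with rare transitions:

$$
\mathbb P[\boldsymbol\theta_i^\star=\theta'\mid\boldsymbol\theta_{i-1}^\star=\theta]=
\begin{cases}1-\varepsilon q_{\theta\theta},&\theta'=\theta,\\ \varepsilon q_{\theta\theta'},&\theta'\ne\theta,\end{cases}
\qquad q_{\theta\theta}=\sum_{\theta'\ne\theta}q_{\theta\theta'}. \tag{1}
$$

We take the chain to be irreducible and started from its stationary law $p_s$, which does not depend on $\varepsilon$. Throughout, $\Lambda\triangleq\log(1/\varepsilon)$.

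The work [1] gives conditions under which adaptive social learning (ASL) [2] has vanishing error as $\varepsilon\to0$. Its sequel [3] shows that ASL attains the order $\varepsilon\Lambda$ of the centralized Bayesian filter, whose constant was found by Khasminskii and Zeitouni [4]. However, ASL sends about $1/\varepsilon$ messages over each link between two jumps. We ask how many of them are needed, and how much accuracy is lost when fewer are allowed.

For a fixed hypothesis, learning survives very sparse communication [5], [6], and the loss due to decentralization under unlimited communication is known exactly [7]. The work closest to ours concerns the detection of a single change by sensors that report to a fusion center. With independent sensors, the centralized delay is attainable to first order under constraints on quantization, sampling, and communication rate [8]–[10]. In particular, in Mei's rule [8] with false alarm rate $\varepsilon$, each of $K$ identical sensors transmits with probability at most $\varepsilon^{1/K}$ before the change. The sufficiency of that frequency is therefore implicit in [8].

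These works compare a particular rule with the centralized lower bound. They do not identify the point at which that bound becomes unattainable, or the optimum beyond it. We determine both, for arbitrary interactive strategies, graphs, and dependent observations.

## II. Assumptions

Let $\mathcal K=\{1,\dots,K\}$. At time $i$, agent $k$ observes $\boldsymbol x_{k,i}$ in a standard Borel space $\mathcal X_k$. We write $\boldsymbol x_i=(\boldsymbol x_{k,i})_{k\in\mathcal K}\in\mathcal X$. For a law $Q$ on $\mathcal X$ and $R\subseteq\mathcal K$, the marginal on the coordinates in $R$ is $Q_R$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$.

**Assumption 1 (Statistical model).** *Given the state process, the vectors $\boldsymbol x_i$ are independent over time, and $\boldsymbol x_i$ has law $P^\theta$ when $\boldsymbol\theta_i^\star=\theta$.* □

**Assumption 2 (Finite divergences).** *$D(P^{\theta'}\|P^\theta)<\infty$ for all $\theta,\theta'$.* □

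Unlike [1], we require neither independence across agents nor bounded likelihood ratios.

**Assumption 3 (Global identifiability).** *Whenever $\theta\ne\theta'$, some agent $k$ has $P^\theta_k\ne P^{\theta'}_k$.* □

**Assumption 4 (Connected network).** *The set $\mathcal L$ of directed links $(k,j)$, $k\neq j$, forms a strongly connected graph on $\mathcal K$.* □

A *strategy* specifies, for each agent $k$ and time $i$, a decision $\boldsymbol d_{k,i}\in\Theta$ and, for each outgoing link, either a message or silence. These are measurable functions of the agent's observations up to time $i$, of everything sent to it before time $i$, and of common randomness independent of the states and observations. Messages may have any size. Their timing and their absence may carry information.

## III. Rare Messages and Markov Chains

Let $p_{k,i}\triangleq\mathbb P[\boldsymbol d_{k,i}\ne\boldsymbol\theta_i^\star]$, and let $r_{e,i}$ be the probability that link $e$ carries a message at time $i$. The long-run error probability and message frequency are

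$$
p_k\triangleq\limsup_{N\to\infty}\frac1N\sum_{i=1}^Np_{k,i},\qquad r_e\triangleq\limsup_{N\to\infty}\frac1N\sum_{i=1}^Nr_{e,i}. \tag{2}
$$

Given $\beta\in[0,1]^{\mathcal L}$, a family of strategies indexed by $\varepsilon$ is *$\beta$-admissible* if

$$
r_e\le\varepsilon^{\beta_e-o(1)}\quad\text{for all }e\in\mathcal L. \tag{3}
$$

Thus $\beta_e=0$ imposes no constraint, while $\beta_e=1$ allows messages about as often as jumps.

Errors must also be about as rare as jumps, so we treat an agent's decision as one more link. Let $E$ consist of $\mathcal L$ and the $K$ *loops* $(k,k)$, with exponent $\beta_{(k,k)}\triangleq1$. The word "link" is reserved for elements of $\mathcal L$. For $R\subseteq\mathcal K$, let $\partial R$ be the set of links entering $R$ from outside.

**Definition 1 (Network divergence).** *Fix a law $P$ on $\mathcal X$ and $\lambda>0$. A* configuration *is a pair $(Q,Z)$, where $Q\ll P$ is a law on $\mathcal X$ and $Z\subseteq\{e\in E:\beta_e>0\}$. A family $\mathcal F$ of configurations is* $\lambda$-quiet *if, for every $(Q,Z)\in\mathcal F$ and every $e=(k,j)\in Z$, there are a set $R\ni k$ and a configuration $(Q',Z')\in\mathcal F$ such that*

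$$
\partial R\subseteq Z\cap Z',\qquad Q'_R=Q_R,\qquad D(Q'\|P)\le\lambda\beta_e. \tag{4}
$$

*We call $(R,Q',Z')$ a* witness *for $e$. Let $\mathcal U_\lambda(P)$ be the set of laws $Q$ such that some $\lambda$-quiet family contains a configuration $(Q,Z)$ with all loops in $Z$. Define*

$$
I_\beta(Q\|P)\triangleq\inf\{\lambda>0:Q\in\mathcal U_\lambda(P)\}. \tag{5}
$$

Here $Z$ represents what stays silent when the last $\Lambda/\lambda$ observations are distributed as $Q$. Under (4), agent $k$ cannot distinguish this situation from another one that is too frequent under $P$ for the budget of $e$.

The sets $\mathcal U_\lambda(P)$ increase with $\lambda$. If $D(Q\|P)\le\lambda\beta_e$, then $(\mathcal K,Q,Z)$ is a *trivial witness* for $e$. Trivial witnesses give the upper bound below, and data processing applied to the witnesses of the loops gives the lower bound:

$$
\max_kD(Q_k\|P_k)\le I_\beta(Q\|P)\le D(Q\|P). \tag{6}
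$$

Formula (5) involves a bounded number of laws of a single observation vector. Indeed, a witness for $e$ needs nontrivial witnesses of its own only for exponents smaller than $\beta_e$. The witnesses can therefore be arranged in a tree whose depth and branching are at most $|E|$. Once the sets $R$ and $Z$ on that tree are fixed, (4) is convex in the laws and in $\lambda$. For finite alphabets, $I_\beta$ is thus the smallest value among finitely many finite-dimensional convex programs.

Several earlier ideas enter the analysis. Divergence minimization under marginal constraints governs zero-rate hypothesis testing [11], [12], where message length is limited and message frequency is not. Our converse combines the change of measure of Lai [13] with an examination of the first agent to deviate, as Brandl [14] does for a fixed state. Our strategy draws inferences from silence, as in censoring networks [15] and distributed computing [16]. The new ingredient is the recursion (4), which makes the two bounds coincide.

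**Theorem 1 (Optimal error under message budgets).** *Under Assumptions 1–4, let $\beta\in[0,1]^{\mathcal L}$ and*

$$
C(\beta)\triangleq\sum_{\theta}\sum_{\theta'\ne\theta}\frac{p_s(\theta)\,q_{\theta\theta'}}{I_\beta(P^{\theta'}\|P^\theta)}. \tag{7}
$$

*(i) For every $\beta$-admissible family and every agent $k$,*

$$
\liminf_{\varepsilon\to0}\frac{p_k}{\varepsilon\log(1/\varepsilon)}\ge C(\beta). \tag{8}
$$

*(ii) There is a $\beta$-admissible family of deterministic strategies, with messages of at most $\Lambda^2$ bits, such that for all agents simultaneously*

$$
\lim_{\varepsilon\to0}\ \limsup_{i\to\infty}\frac{p_{k,i}}{\varepsilon\log(1/\varepsilon)}=C(\beta). \tag{9}
$$

*Proof:* Part A proves (i), and Parts B–D prove (ii).

### A. The converse

Fix an agent $k$. We may restrict attention to a sequence $\varepsilon\to0$ along which $p_k=O(\varepsilon\Lambda)$. For the loop $e=(k,k)$, set $r_{e,i}=p_{k,i}$ and $r_e=p_k$, so that (3) holds for it too. Choose $N=N(\varepsilon)\ge1/\varepsilon$ such that, for all horizons of at least $N$, the averages in (2) exceed their limits superior by at most $\varepsilon$.

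Fix $\theta\ne\theta'$ with $q_{\theta\theta'}>0$, and put $P=P^\theta$. Take $\lambda>I_\beta(P^{\theta'}\|P)$ and $\eta\in(0,1/2)$, and set
$$n=\lfloor(1-2\eta)\Lambda/\lambda\rfloor .$$
Let $\mathcal F$ be a $\lambda$-quiet family showing that $P^{\theta'}\in\mathcal U_\lambda(P)$. Delete from all its configurations every loop except $(k,k)$. The family remains $\lambda$-quiet, because no $\partial R$ contains a loop.

For a law $Q$, define an experiment $\mathbb P_Q$ as follows. Draw $t$ uniformly from $\{1,\dots,N\}$. Draw the common randomness and $\boldsymbol x_1,\dots,\boldsymbol x_t$ from their true law given $\boldsymbol\theta_t^\star=\theta$. Draw the observations in the window $(t,t+n]$ independently from $Q$, and run the strategy. By the Markov property, given $t$, the choices $Q=P^\theta$ and $Q=P^{\theta'}$ describe the true system conditioned on $\boldsymbol\theta_t^\star=\theta$ and on the state being $\theta$, respectively $\theta'$, throughout the window.

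Say that a link *fires* when it carries a message, and that the loop $(k,k)$ fires when $\boldsymbol d_{k,i}\ne\theta$. Let $A_e$ be the event that $e$ fires in the window. Each instant lies in at most $n$ windows, and $n\le N$ for small $\varepsilon$. Hence

$$
\mathbb P_P[A_e]\le\frac{2n(r_e+\varepsilon)}{p_s(\theta)(1-\varepsilon q_{\theta\theta})^n}\le\varepsilon^{\beta_e-o(1)}. \tag{10}
$$

Suppose that $\beta_e>0$ and $D(Q\|P)\le\lambda\beta_e$. Let $\boldsymbol W$ be the sum of $\log\frac{dQ}{dP}(\boldsymbol x_i)$ over the window. Its mean under $\mathbb P_Q$ is at most $(1-2\eta)\beta_e\Lambda$. The law of large numbers and (10) give

$$
\mathbb P_Q[A_e]\le\mathbb P_Q\big[\boldsymbol W>(1-\eta)\beta_e\Lambda\big]+\varepsilon^{-(1-\eta)\beta_e}\,\mathbb P_P[A_e]\longrightarrow0. \tag{11}
$$

The next lemma extends this conclusion to laws that are too far from $P$ for a direct change of measure.

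**Lemma 1 (Forced silence).** *For every $(Q,Z)\in\mathcal F$, we have $\mathbb P_Q\big[\bigcup_{e\in Z}A_e\big]\to0$.*

*Proof:* We use strong induction on the rank of $Q$, defined as the number of $e\in E$ with $\lambda\beta_e<D(Q\|P)$. For $e\in Z$, let $A_e^*$ be the event that $e$ fires at some instant of the window and no element of $Z$ fires earlier in the window. The events $A_e^*$ have the same union as the events $A_e$. It therefore suffices to show that $\mathbb P_Q[A_e^*]\to0$.

If $D(Q\|P)\le\lambda\beta_e$, this follows from (11). Otherwise, take a witness $(R,Q',Z')$ for $e$. Then $D(Q'\|P)\le\lambda\beta_e<D(Q\|P)$, so $Q'$ has smaller rank than $Q$.

Consider a modified run in which everything sent over $\partial R$ after time $t$ is replaced by silence. Let $\widetilde A_e$ be the event that $e$ fires in the window of this run. The agents in $R$ act identically in the two runs up to and including the first instant of the window at which a link of $\partial R$ fires in the original run. Since $e$ starts in $R$ and $\partial R\subseteq Z\cap Z'$,

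$$
A_e^*\subseteq\widetilde A_e\subseteq A_e\cup\bigcup_{f\in Z'}A_f. \tag{12}
$$

The event $\widetilde A_e$ depends on the observations in the window only through the coordinates in $R$. Since $Q_R=Q'_R$, it has the same probability under $\mathbb P_Q$ and $\mathbb P_{Q'}$. Therefore
$$
\mathbb P_Q[A_e^*]\le\mathbb P_{Q'}[A_e]+\mathbb P_{Q'}\Big[\bigcup_{f\in Z'}A_f\Big].
$$
The first term vanishes by (11), and the second by the induction hypothesis. □

Apply the lemma with $Q=P^{\theta'}$. After a jump from $\theta$ to $\theta'$ followed by a sojourn of at least $n$ steps, agent $k$ errs throughout the window with probability $1-o(1)$, on average over $t$. For each $t$, such a jump and sojourn have probability $(1-o(1))\varepsilon p_s(\theta)q_{\theta\theta'}$.

Repeat this for every pair, with window lengths $n_{\theta\theta'}=O(\Lambda)$. Windows belonging to different jumps lie in different sojourns, so they are disjoint. Counting errors gives
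$$
(N+O(\Lambda))(p_k+\varepsilon)\ge(1-o(1))\,N\varepsilon\sum_{\theta\neq\theta'}p_s(\theta)q_{\theta\theta'}n_{\theta\theta'}.
$$
Divide by $N\varepsilon\Lambda$ and let $\varepsilon\to0$. Then let $\eta\to0$, and let each $\lambda$ decrease to its network divergence. This proves (8).

### B. Reduction to finite alphabets

For each $\mathcal X_k$, choose a refining sequence of finite partitions that generates its $\sigma$-field. Let $P^{[m]}$ denote the law under $P$ of the agents' cell labels at level $m$.

**Lemma 2 (Quantization).** *If $P'\ll P$, then $\liminf_m I_\beta(P'^{[m]}\|P^{[m]})\ge I_\beta(P'\|P)$.*

*Proof:* Let $\lambda$ exceed the limit inferior. Along a subsequence there are $\lambda$-quiet families $\mathcal F_m$, relative to $P^{[m]}$, that contain $(P'^{[m]},Z_0)$ for one fixed $Z_0$ containing all loops. Identify each $Q\ll P^{[m]}$ with the law on $\mathcal X$ whose $P$-density is constant on cells and equal to $dQ/dP^{[m]}$. This preserves its divergence from the reference law.

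Let $\mathcal F$ consist of all $(Q,Z)$ such that $Q$ is a setwise limit, along some subsequence, of laws $Q^{(m)}$ with $(Q^{(m)},Z)\in\mathcal F_m$. Martingale convergence of the densities gives $(P',Z_0)\in\mathcal F$.

Take $(Q,Z)\in\mathcal F$ and $e\in Z$. Choose witnesses $(R,Q'^{(m)},Z')$ for the approximating configurations, passing to a subsequence on which $R$ and $Z'$ are constant. Since $D(Q'^{(m)}\|P)\le\lambda\beta_e$, their densities are uniformly integrable. By the Dunford–Pettis theorem, a further subsequence converges weakly in $L^1(P)$ to the density of a law $Q'$. Then $(Q',Z')\in\mathcal F$, and $D(Q'\|P)\le\lambda\beta_e$ by lower semicontinuity.

The $R$-marginals of $Q^{(m)}$ and $Q'^{(m)}$ agree on all cells of level at most $m$. Hence $Q_R=Q'_R$. So $\mathcal F$ is $\lambda$-quiet, and $I_\beta(P'\|P)\le\lambda$. □

Local quantization therefore increases $C(\beta)$ by an arbitrarily small amount. In Parts C and D we assume that $\mathcal X$ is finite. By Assumption 2 the laws $P^\theta$ have a common support, and all laws below are concentrated on it.

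In this setting $\mathcal U_\lambda(P)$ is closed. Indeed, the union of all $\lambda$-quiet families is $\lambda$-quiet. So is its closure, because witnesses converge along subsequences and (4) passes to the limit.

### C. A test with a bounded number of stages

For $\Gamma\subseteq E$, let $R_k(\Gamma)$ consist of $k$ and all agents that have a directed path to $k$ within $\Gamma$. No link of $\partial R_k(\Gamma)$ belongs to $\Gamma$.

Fix $P$ and $\lambda$. For all laws $Q$ simultaneously, we define increasing sets $\Gamma_s(Q)\subseteq E$ of *open* elements. Start with $\Gamma_0(Q)=\{e:\beta_e=0\}$. The *view* of agent $k$ at stage $s$ is
$$V_{k,s}(Q)\triangleq(R,Q_R),\qquad R=R_k(\Gamma_s(Q)).$$
Obtain $\Gamma_{s+1}(Q)$ by adding to $\Gamma_s(Q)$ every $e=(k,j)$ for which

$$
\text{no law }Q'\text{ has both }V_{k,s}(Q')=V_{k,s}(Q)\text{ and }D(Q'\|P)\le\lambda\beta_e. \tag{13}
$$

In words, an agent opens $e$ once it can deduce that $D(Q\|P)>\lambda\beta_e$ from the data it has received and from the links that have stayed silent.

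**Lemma 3 (Properties of the test).** *Let $S=|E|^2$.*

*(a) If $\beta_e>0$ and $e\in\Gamma_s(Q)$ for some $s$, then $D(Q\|P)>\lambda\beta_e$.*

*(b) If $\Gamma_S(Q)$ contains no loop, then $Q\in\mathcal U_\lambda(P)$.*

*Proof:* For (a), take $Q'=Q$ in (13).

For (b), let $b_1<\dots<b_M=1$ be the distinct positive exponents. Put $\mathcal C_h=\{Q:D(Q\|P)\le\lambda b_h\}$ for $h\le M$, and let $\mathcal C_{M+1}$ contain all laws. We claim that, for $Q\in\mathcal C_h$, the set $\Gamma_s(Q)$ is constant for $s\ge(h-1)|E|$.

For $h=1$ this follows from (a). Suppose that it holds for $h$, and let $Q\in\mathcal C_{h+1}$. Only elements with $\beta_e\le b_h$ can be added to $\Gamma_s(Q)$. For these, (13) involves only laws $Q'\in\mathcal C_h$, whose views are constant from stage $(h-1)|E|$ onward. From that stage, $\Gamma_{s+1}(Q)$ is obtained from $\Gamma_s(Q)$ by a map that does not depend on $s$. The sets increase, so they become constant within $|E|$ further stages. This proves the claim.

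Consequently $\Gamma_{S+1}(Q)=\Gamma_S(Q)$ for all $Q$. Each $e\notin\Gamma_S(Q)$ thus has a law $Q'$ violating (13) at stage $S$. The common set $R$ in the two views has $\partial R$ disjoint from both $\Gamma_S(Q)$ and $\Gamma_S(Q')$. Hence the family of all pairs $(Q,E\setminus\Gamma_S(Q))$ is $\lambda$-quiet. □

When $Q$ is the empirical law of a block of joint observations, the network can execute this test in $KS$ steps. Each stage takes $K$ steps, during which the agents relay the labeled local blocks over the open links. Agent $k$ then holds exactly the blocks of $R_k(\Gamma_s(Q))$. It computes its view and applies (13) to its loop and its outgoing links. Only links in $\Gamma_S(Q)$ are ever used.

### D. The tracking strategy

Fix $\eta\in(0,1)$. For every ordered pair $\theta\ne\theta'$, now set
$$
\lambda_{\theta\theta'}=(1-\eta)I_\beta(P^{\theta'}\|P^\theta),\qquad n_{\theta\theta'}=\big\lceil(1+\eta)\Lambda/\lambda_{\theta\theta'}\big\rceil .
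$$
Let $\bar n=\max n_{\theta\theta'}$, $w=\lceil\sqrt\Lambda\rceil$, and $F=K(S+2)$. Divide time into frames $(u,u+F]$, where $u$ is a multiple of $F$.

The agents hold a common estimate, initially arbitrary, and output it throughout the frame. If $u\ge\bar n$ and the estimate is $\theta$, they proceed as follows.

1. In parallel for all $\theta'\ne\theta$, they run the test with parameters $(P^\theta,\lambda_{\theta\theta'})$ on the observations in $(u-n_{\theta\theta'},u]$.
2. Any agent whose loop opens raises an alarm, which is relayed to everyone in $K$ steps.
3. If there was an alarm, they share the observations in $(u-w,u]$ in $K$ more steps. The next estimate is the maximum-likelihood hypothesis for these observations, with a fixed tie-breaking rule. Otherwise the estimate is unchanged.

Messages have $O(\Lambda)$ bits. Let $\mathcal A(u,\theta)$ be the event that this frame would produce an alarm if its estimate were $\theta$. It depends only on the observations in $(u-\bar n,u]$.

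We use the following bound [17, Thm. 11.2.1] on the empirical law $\widehat{\boldsymbol Q}$ of $n$ independent samples from $P$:

$$
\mathbb P\big[D(\widehat{\boldsymbol Q}\|P)>a\big]\le(n+1)^{|\mathcal X|}e^{-na}. \tag{14}
$$

Condition on the path of the state. For small $\varepsilon$ and some constant $c>0$, four estimates hold.

**(E1)** If the state is $\theta$ on $(u-\bar n,u]$, the tests for estimate $\theta$ open a given $e$ with probability at most $|\Theta|(\bar n+1)^{|\mathcal X|}\varepsilon^{(1+\eta)\beta_e}$. This follows from Lemma 3(a) and (14).

**(E2)** If the state is $\theta$ on $(u-\bar n,u-w]$, then $\mathcal A(u,\theta)$ has probability at most $\varepsilon^{1+\eta/2}$. To see this, apply (E1) to the loops. Changing the laws of the last $w$ observations multiplies probabilities by at most $e^{O(w)}=\varepsilon^{-o(1)}$.

**(E3)** If the state is $\theta'\neq\theta$ on $(u-n_{\theta\theta'},u]$, then $\mathcal A(u,\theta)$ fails with probability at most $e^{-cw}$. By Lemma 3(b), failure puts the empirical law in the closed set $\mathcal U_{\lambda_{\theta\theta'}}(P^\theta)$. This set excludes $P^{\theta'}$, so (14) applies.

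**(E4)** If the state is constant on $(u-w,u]$, the maximum-likelihood hypothesis differs from it with probability at most $e^{-cw}$, by Hoeffding's inequality.

Let $T=\lceil\Lambda^3\rceil$ and $i>2T$. We bound the conditional error at time $i$ in two cases.

*No recent jump.* Suppose that the state is $\theta$ on $(i-T,i]$. Consider the frames with $u-\bar n\ge i-T$ and $u+F<i$. Call such a frame *corrective* if $\mathcal A(u,\phi)$ holds for every $\phi\ne\theta$ and its maximum-likelihood hypothesis is $\theta$. After a corrective frame the estimate is $\theta$, whatever it was before.

By (E3) and (E4), a frame is corrective with probability at least $1-e^{-1}$. We can select at least $\Lambda$ frames that use disjoint observations, so some frame is corrective with probability at least $1-\varepsilon$. By (E2), with probability at least $1-\varepsilon$, none of the frames considered has $\mathcal A(u,\theta)$. The conditional error is therefore at most $2\varepsilon$.

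*One recent jump.* Suppose that the state is $\theta$ on $(t-T,t]$ and $\theta'$ on $(t,i]$, where $n_{\theta\theta'}+2F<i-t\le T$. Consider the frames with $u\ge t-F$ and $u+F<i$. Except on an event of probability $O(Te^{-cw})=o(1/T)$, all of the following hold:

- The estimate at time $t$ is $\theta$, by the first case.
- No frame with $u\le t+w$ has $\mathcal A(u,\theta)$, by (E2).
- Every frame with $u>t+w$ has maximum-likelihood hypothesis $\theta'$, by (E4).
- The first frame with $u\ge t+n_{\theta\theta'}$ has $\mathcal A(u,\theta)$, by (E3).

The estimate then moves to $\theta'$ by the end of that frame, and remains $\theta'$ through time $i$.

We now average over the state. Two or more jumps in $(i-2T,i]$ have probability $O(\varepsilon^2T^2)=o(\varepsilon)$. A jump from $\theta$ to $\theta'$ at a given instant has probability $\varepsilon p_s(\theta)q_{\theta\theta'}$. Bounding the conditional error by one when $i-t\le n_{\theta\theta'}+2F$, we obtain, uniformly in $i>2T$,

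$$
p_{k,i}\le\varepsilon\sum_{\theta\ne\theta'}p_s(\theta)q_{\theta\theta'}n_{\theta\theta'}+O(\varepsilon)=\frac{1+\eta}{1-\eta}\,C(\beta)\,\varepsilon\Lambda+O(\varepsilon). \tag{15}
$$

It remains to count messages. By (15), the event that a frame starts with a wrong estimate, or that a jump occurs in $(u-\bar n,u+1]$, has probability $O(\varepsilon\Lambda)$. Outside this event, link $e$ is used only if the tests for the true state open $e$ or a loop. By (E1),

$$
r_e=O(\varepsilon^{\beta_e}+\varepsilon\Lambda). \tag{16}
$$

Now return to general alphabets. For each $\gamma>0$, a fine enough quantizer and a small enough $\eta$ give, for all small $\varepsilon$, error at most $(1+\gamma)C(\beta)\varepsilon\Lambda$, frequencies at most $\varepsilon^{\beta_e-\gamma}$, and messages of at most $\Lambda^2$ bits. Letting $\gamma\to0$ sufficiently slowly with $\varepsilon$, and using (8), proves (9). ■

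### E. Interpretation and closed forms

Theorem 1 identifies $\Lambda/I_\beta(P^{\theta'}\|P^\theta)$ as the optimal adaptation time after a jump from $\theta$ to $\theta'$. It is the same for all agents. Because the converse allows unlimited messages and the strategy uses short ones, the answer does not change if (3) counts bits instead of messages.

For a fixed pair, write $P=P^\theta$, $P'=P^{\theta'}$, $D_R=D(P'_R\|P_R)$, and $I_\beta=I_\beta(P'\|P)$. Any witness set $R$ for $e=(k,j)\in Z$ contains $R_k(E\setminus Z)$. Data processing therefore gives

$$
I_\beta\ \ge\ J_\beta\triangleq\min_Z\ \max_{e=(k,j)\in Z}\frac{D_{R_k(E\setminus Z)}}{\beta_e}, \tag{17}
$$

where $Z$ ranges over the subsets of $\{e:\beta_e>0\}$ that contain all loops.

If $Z$ contains no link, the maximum in (17) equals $D_{\mathcal K}$. Together with (6), this gives $I_0=D_{\mathcal K}$. Thus $C(0)$ is the centralized constant of [4].

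**Corollary 1 (Equal budgets).** *If $\beta_e=b\in(0,1]$ for all links, then, for every graph and every dependence structure allowed by Assumptions 1–4,*

$$
I_\beta=\min\Big\{D_{\mathcal K},\ \frac1b\max_kD_k\Big\}. \tag{18}
$$

*The centralized constant is attainable if and only if $b\le\max_kD_k/D_{\mathcal K}$ for every pair with $q_{\theta\theta'}>0$.*

*Proof:* Let agent $\ell$ maximize $D_\ell$. If $Z$ contains a link, follow a walk from $\ell$ that ends with that link. The first link $(k,j)\in Z$ on this walk has $\ell\in R_k(E\setminus Z)$, so its ratio in (17) is at least $D_\ell/b$. This proves the lower bound.

For the upper bound, take $\lambda=D_\ell/b$ and define $Q^{(k)}$ by $dQ^{(k)}/dP=(dP'_k/dP_k)(x_k)$. Then $D(Q^{(k)}\|P)=D_k\le\lambda b$, so $(Q^{(k)},E)$ has trivial witnesses. In $(P',E)$, each element starting at $k$ has the witness $(\{k\},Q^{(k)},E)$. Hence $I_\beta\le\lambda$, and (6) completes the proof. ■

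**Corollary 2 (Independent agents).** *If the agents' observations are independent given the state, then $I_\beta=J_\beta$, with $D_R=\sum_{\ell\in R}D_\ell$. Moreover, $I_\beta=D_{\mathcal K}$ if and only if the links can be ordered as $e_1,e_2,\dots$ so that*

$$
\beta_{e_h}\le\frac{D_{R_k(\{e_1,\dots,e_{h-1}\})}}{D_{\mathcal K}}\qquad\text{for every }e_h=(k,j). \tag{19}
$$

*Proof:* Let $Z$ attain the minimum in (17). For $U\subseteq\mathcal K$, let $Q^{(U)}$ be the product law with marginals $P'_\ell$ on $U$ and $P_\ell$ elsewhere. For $e=(k,j)\in Z$, put $R=R_k(E\setminus Z)$. Then $(R,Q^{(U\cap R)},Z)$ is a witness for $e$ in $(Q^{(U)},Z)$, since its divergence is $D_{U\cap R}\le J_\beta\beta_e$. These configurations form a $J_\beta$-quiet family containing $(P',Z)$. Hence $I_\beta=J_\beta$.

Suppose that (19) holds. For any $Z$ containing a link, its earliest link in the ordering has ratio at least $D_{\mathcal K}$. Thus $J_\beta=D_{\mathcal K}$.

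Conversely, suppose that $J_\beta=D_{\mathcal K}$, and list the links with exponent zero first. While links remain, let $Z$ consist of them and the loops. Some element of $Z$ has ratio at least $D_{\mathcal K}$. If it is a loop $(k,k)$, the first link of $Z$ met on a walk from $k$ has at least the same ratio, because its set of agents contains $R_k(E\setminus Z)$ and its exponent is at most one. In either case, a link can be appended in accordance with (19). ■

Condition (19) is a threshold cascade in the sense of Granovetter [18]. A link can open once the share of the total evidence that has reached its sender is at least its exponent.

## IV. Illustrative Examples

*Identical independent agents.* Let every link have exponent $b$. On every strongly connected graph, Corollary 1 gives

$$
\frac{C(\beta)}{C(0)}=\max\{1,Kb\}. \tag{20}
$$

Lowering the message frequency from $1$ to $\varepsilon^{1/K}$ costs nothing to first order. Beyond that point the error grows linearly in $b$, and at $b=1$ it equals the error of an isolated agent.

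Unequal budgets save more. After $h-1$ links have opened, at most $h$ agents can reach any given agent. By (19), centralized accuracy therefore requires the $h$-th smallest exponent to be at most $h/K$, on any graph. The directed ring $1\to2\to\dots\to K\to1$ with exponents $1/K,2/K,\dots,1$ satisfies (19) and meets all these bounds with equality.

*A useful link that stays silent.* Consider two agents and two hypotheses. The observations are jointly Gaussian with unit variances and correlation $\rho\in(0,1)$. The mean is $(0,0)$ under $P$ and $(0,a)$ under $P'$, with $a>0$. Thus $D_1=0$ and $D_2=a^2/2$. Let $\beta_{(1,2)}=b\in(0,1]$ and $\beta_{(2,1)}=1$. Then $J_\beta=D_2$, the divergence of agent 2 alone. We claim that

$$
I_\beta=\inf_{Q:\,Q_2=P'_2}\ \max\Big\{D(Q\|P),\ \frac1bD(Q_1\|P_1)\Big\}. \tag{21}
$$

For the lower bound, let $P'\in\mathcal U_\lambda(P)$ and consider a witness $(R,Q,Z')$ for the loop $(2,2)$. It has $Q_2=P'_2$ and $D(Q\|P)\le\lambda$. If $R=\{1,2\}$, then $Q_1=P_1$. If $R=\{2\}$, then $(1,2)\in Z'$, and the witness for that link gives $D(Q_1\|P_1)\le\lambda b$.

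For the upper bound, take $Q$ with $Q_2=P'_2$, let $\lambda$ be the corresponding maximum in (21), and define $\widetilde Q$ by $d\widetilde Q/dP=(dQ_1/dP_1)(x_1)$. The laws $P',Q,\widetilde Q,P$, each paired with $Z=E$, form a $\lambda$-quiet family. At $P'$, agent 1 uses $P$ as a witness and agent 2 uses $Q$. At $Q$, the link $(1,2)$ uses $\widetilde Q$. In these cases $R$ is a singleton, and all other witnesses are trivial.

Among laws with a given mean, the translate of $P$ minimizes both divergences in (21). Write its mean as $(\langle v,u_1\rangle,\langle v,u_2\rangle)$, where $u_1,u_2\in\mathbb R^2$ are unit vectors with inner product $\rho$. The maximum in (21) is at most $\lambda$ exactly when $|v|^2\le2\lambda$ and $\langle v,u_1\rangle^2\le2\lambda b$. Under these constraints, the largest value of $\langle v,u_2\rangle$ is $g\sqrt{2\lambda}$, with $g$ as below. Setting it equal to $a$ yields

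$$
I_\beta=\frac{D_2}{g^2},\qquad
g=\begin{cases}1,&b\ge\rho^2,\\ \rho\sqrt b+\sqrt{(1-\rho^2)(1-b)},&b<\rho^2.\end{cases} \tag{22}
$$

The reverse transition has the same value by symmetry. The optimal error is therefore asymptotically $g^2$ times that of agent 2 alone. For $\rho=0.99$ and $b=0.01$ this is a reduction by a factor of about 17, and the factor is unbounded as $\rho\to1$ and $b\to0$.

Since $(P',E)$ belongs to the quiet family above, Lemma 1 shows that, with probability tending to one, neither link carries a message during the first $(1-o(1))\Lambda/I_\beta$ steps after a jump. The gain has a simple explanation. Noise that misleads agent 2 tends to disturb agent 1 as well, and agent 1 then transmits. Its silence tells agent 2 that the shift is real.

## V. Concluding Remarks

We determined the optimal error for tracking a rare transition Markov chain when each link has its own message budget. The centralized formula remains valid once the Kullback–Leibler divergence is replaced by the network divergence $I_\beta$. This quantity has explicit forms for equal budgets and for independent agents, and in general it also accounts for what silence reveals about correlated observations.

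The result is first order in $\varepsilon$. It assumes a fixed network, known observation laws, and reliable synchronous links. Reliability matters because a lost message looks like silence, and the corresponding limit for links with erasures remains open.
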